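# Decentralized Adaptive TD(λ) Learning With Linear Function Approximation: A One-Step Lyapunov Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhu et al. introduced D-AMSTD(λ), a decentralized temporal-difference (TD) method with AMSGrad updates. Their main theorem states that, under Markovian sampling, the average weight converges linearly to a neighborhood of the optimal weight. This article gives a short, self-contained proof. We measure the mean TD direction in the metric of the adaptive learning rates. The network-level rates can only decrease, so adaptation can only lower this quantity. A single one-step inequality then replaces the multistep Lyapunov function and the two-phase argument. The bound holds at every iteration, needs no boundedness assumption on the weights, has polynomial constants, and has a residual proportional to the learning rate. We also deduce the original inequality, with one sign corrected.**

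***Index Terms*—AMSGrad, finite-time bounds, Lyapunov function, multiagent reinforcement learning, temporal-difference learning.**

## I. Introduction

In multiagent policy evaluation, agents with private rewards estimate a common value function by communicating with their neighbors. Zhu, Mao, Zhang, Ge, Wu, and Li [1] proposed D-AMSTD(λ) for this task. It combines TD(λ) learning [2], consensus, and the coordinate-wise learning rates of AMSGrad [3]. Their Theorem 1 bounds the mean-squared error of the average weight by a geometrically decaying term plus a residual.

Their proof rests on five lemmas and six supplementary appendices. It sums squared Euclidean errors over a window of iterations and treats the times before and after a mixing time separately. Its constants are exponential in the window length. This suggests the following question:

*Does the convergence of D-AMSTD(λ) follow from a single one-step inequality?*

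It does, once the error is measured appropriately. For motivation, consider the mean dynamics $\dot x=\Lambda\bar Qx$. Here $x$ is the error, $\bar Q$ is negative definite but not symmetric, and $\Lambda$ is a nonincreasing positive diagonal matrix of learning rates. The function $\|x\|^2$ can increase even when $\Lambda$ is constant. The usual substitute $x^\top\Lambda^{-1}x$ is pushed up whenever the rates adapt. In contrast,

$$\frac{d}{dt}\,(\bar Qx)^\top\Lambda(\bar Qx)=2\dot x^\top\bar Q\dot x+(\bar Qx)^\top\dot\Lambda(\bar Qx),$$

and both terms are nonpositive. We carry this calculation over to the algorithm. The contributions are as follows.

1. We prove linear convergence to a neighborhood of mean-squared size $O(\alpha)$, where $\alpha$ is the learning rate. The proof uses no window, no delayed conditioning, and no division into phases. The only external result it needs is geometric mixing of finite Markov chains.
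2. We dispense with the boundedness hypothesis [1, Assumption 1].
3. We recover [1, Th. 1] for an explicit choice of the constants it leaves unspecified. An example shows that they cannot be chosen arbitrarily.

*Organization:* Section II discusses earlier work. Sections III and IV give the setting. Section V states the results and Section VI proves them. Section VII contains the example, and Section VIII concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb 1$ for a vector of ones. Squares, roots, quotients, maxima, and minima of vectors are entrywise. If $X\in\mathbb R^{N\times d}$ has rows $x_i^\top$, then $\bar x:=\frac1N\sum_ix_i$, $X^\perp:=X-\mathbb 1\bar x^\top$, and $|X|:=(\frac1N\sum_i\|x_i\|^2)^{1/2}$. Thus $|X|^2=\|\bar x\|^2+|X^\perp|^2$.

## II. Related Work

Tsitsiklis and Van Roy [2] proved asymptotic convergence of linear TD(λ). Finite-time bounds under Markovian sampling were obtained with projection in [4] and without it in [5]. Mitra [6] later gave a short inductive proof. The multistep method used in [1] comes from [7], and decentralized TD(λ) was analyzed in [8]. These results do not cover adaptive learning rates.

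Adaptive TD methods for a single agent were analyzed, with projection, in [9] and [10]. Consensus on the second moments is due to Chen et al. [11]. Their analysis removes momentum through an auxiliary sequence and controls the disagreement of the rates by the total variation of the second moments. Lemmas 2 and 3 below use versions of both devices. An and Huo [12] recently showed that Adam, which has no running maximum, can displace the TD limit. They certify stability for a fixed preconditioner with the metric $\Lambda^{-1}$.

Our Lyapunov function also has classical sources. Measuring the vector field instead of the state is Krasovskii's method, which Feijer and Paganini [13] applied to primal–dual dynamics with diagonal gains. A momentum energy weighted by adaptive rates appears in [14]. Removing Markovian bias by a Poisson equation and a perturbed Lyapunov function is standard in stochastic approximation [15], [16]. The closest recent instance is the corrected drift of Liu, Xie, and Zhang [17], for deterministic scalar learning rates.

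What this article adds is the pairing of Krasovskii's function with the monotonicity of AMSGrad, and a potential that absorbs the remaining adaptation errors without bounded gradients. We know of no earlier proof of [1, Th. 1] besides the original. Our comparisons refer to the main text of [1]; its supplement was not consulted.

## III. Preliminaries

### A. Multiagent Policy Evaluation

A fixed policy induces a Markov chain $(s_t)_{t\ge0}$ on a finite set $\mathcal S$, with transition matrix $\mathbf P$ and any initial distribution. Agent $i\in\{1,\dots,N\}$ receives the reward $\mathcal R_i(s_t,s_{t+1})$. The discount factor is $\gamma\in(0,1)$. The value of the average reward at $s$ is approximated by $\phi(s)^\top\theta$ with $\theta\in\mathbb R^d$, and $\Phi$ is the matrix with rows $\phi(s)^\top$.

We write $\mathbb E_t$ for expectation given $s_0,\dots,s_t$. A sequence is *adapted* if its $t$th term is a function of these states.

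### B. TD(λ) Directions

Fix $\lambda\in[0,1]$, and let $z_t=\gamma\lambda z_{t-1}+\phi(s_t)$ with $z_{-1}=0$. The local and average TD directions are

$$g_{i,t}(\theta):=z_t\left[\mathcal R_i(s_t,s_{t+1})+(\gamma\phi(s_{t+1})-\phi(s_t))^\top\theta\right],\qquad g_t:=\frac1N\sum_ig_{i,t}.$$

Let $\pi$ be the stationary distribution, $\mathbf D:=\operatorname{diag}(\pi)$, and $\bar r(s):=\frac1N\sum_{i,s'}\mathbf P(s,s')\mathcal R_i(s,s')$. The mean direction is

$$\bar g(\theta):=\Phi^\top\mathbf Du_\theta,\qquad u_\theta:=(I-\gamma\lambda\mathbf P)^{-1}\left(\bar r+(\gamma\mathbf P-I)\Phi\theta\right).\tag{1}$$

It is affine, with linear part $\bar Q=\Phi^\top\mathbf D(\mathbf U-I)\Phi$, where $\mathbf U=(1-\lambda)\sum_{k\ge0}\lambda^k(\gamma\mathbf P)^{k+1}$. The optimal weight $\theta^*$ is the zero of $\bar g$.

## IV. Decentralized Adaptive TD(λ) Learning and Assumptions

### A. The Algorithm

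Fix $\alpha>0$, $\beta_1,\beta_2\in[0,1)$, $G\ge\sqrt\epsilon>0$, and a doubly stochastic matrix $A=[a_{ij}]$. All agents start from the same weight $\bar\theta_0$, with $m_{i,-1}=0$ and $v_{i,-1}=\tilde v_{i,-1}=w_{i,0}=\epsilon\mathbb 1$. For $t\ge0$, D-AMSTD(λ) performs

$$\begin{aligned}
m_{i,t}&=\beta_1m_{i,t-1}+(1-\beta_1)g_{i,t}(\theta_{i,t}),\\
v_{i,t}&=\beta_2v_{i,t-1}+(1-\beta_2)g_{i,t}(\theta_{i,t})^2,\qquad \tilde v_{i,t}=\max(\tilde v_{i,t-1},v_{i,t}),\\
\theta_{i,t+1}&=\textstyle\sum_ja_{ij}\theta_{j,t}+\alpha\,m_{i,t}/\sqrt{w_{i,t}},\\
w_{i,t+1}&=\textstyle\sum_ja_{ij}\min\left(w_{j,t}+\tilde v_{j,t}-\tilde v_{j,t-1},\,G^2\mathbb 1\right).
\end{aligned}\tag{2}$$

Let $\Theta_t$, $M_t$, and $W_t$ have rows $\theta_{i,t}^\top$, $m_{i,t}^\top$, and $w_{i,t}^\top$. The sequences $\Theta_t$, $M_{t-1}$, and $W_t$ are adapted.

This is [1, Algorithm 1], with updates counted from zero and the summand of the consensus step [1, (22)] indexed by $j$. By induction, the entries of $W_t$ lie in $[\epsilon,G^2]$, so the additional maximum with $\epsilon$ in [1] is inactive. The threshold $G$ is arbitrary here, and [1] takes $G=G_\infty$.

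### B. Assumptions

*Assumption 1:* $|\mathcal R_i(s,s')|\le r_{\max}$ for all $i,s,s'$, where $r_{\max}>0$.

*Assumption 2:* $\Phi$ has full column rank, and $\|\phi(s)\|\le1$ for all $s$.

*Assumption 3:* The chain is irreducible and aperiodic.

*Assumption 4:* $\sigma:=\|A-\frac1N\mathbb 1\mathbb 1^\top\|<1$.

The first three are Assumptions 2–4 of [1]. The last is the spectral gap that the constants of [1] require. For symmetric $A$, our $\sigma$ equals theirs, and Remark 3 covers general $A$. It gives $|(AX)^\perp|\le\sigma|X^\perp|$.

By Assumption 3 and [18, Th. 4.9], there are $\varrho_0>0$ and $\varkappa\in(0,1)$ with

$$\textstyle\sum_{s'}|\mathbf P^k(s,s')-\pi(s')|\le2\varrho_0\varkappa^k\qquad(s\in\mathcal S,\ k\ge0).\tag{3}$$

Put $L:=(1+\gamma)/(1-\gamma\lambda)$. Summing geometric series gives

$$\|g_{i,t}(\theta)\|,\ \|u_\theta\|_\infty\le L(\|\theta\|+r_{\max}),\qquad\|u_\theta-u_{\theta'}\|_\infty\le L\|\theta-\theta'\|.\tag{4}$$

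As in [2], Jensen's inequality shows that $\mathbf P$ is nonexpansive on $L^2(\pi)$. Hence $\mathbf U$ has norm at most $\gamma$ there, and $x^\top\bar Qx\le-(1-\gamma)x^\top\Phi^\top\mathbf D\Phi x$. The largest eigenvalue $-\nu$ of $(\bar Q+\bar Q^\top)/2$ is therefore negative. Together with (1) and (4), this yields

$$\bar g(\theta)=\bar Q(\theta-\theta^*),\qquad x^\top\bar Qx\le-\nu\|x\|^2,\qquad\nu\|x\|\le\|\bar Qx\|\le L\|x\|.\tag{5}$$

## V. Main Results

Let $R:=\|\theta^*\|+r_{\max}$, and define

$$\tau:=\frac3{1-\beta_1}+\frac1{1-\gamma\lambda}+\frac{2\varrho_0}{1-\varkappa},\qquad Y:=\frac{d\sqrt N\,G^2}{\epsilon(1-\sigma)},$$

$$\chi:=\frac{L^2G}{\nu^2\sqrt\epsilon},\qquad\alpha_*:=\frac{\nu\epsilon}{150\,\tau Y\chi L^2G}.$$

Note that $\tau\ge4$ and $Y,\chi\ge1$.

**Theorem 1:** Under Assumptions 1–4, for all $0<\alpha\le\alpha_*$ and $t\ge0$,

$$\mathbb E\|\bar\theta_t-\theta^*\|^2\le2\chi\left(1-\frac{\alpha\nu}{G}\right)^t\|\bar\theta_0-\theta^*\|^2+2R^2\frac{\alpha}{\alpha_*}.\tag{6}$$

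The individual weights obey the same estimate up to a factor of two.

**Proposition 1:** Under the same conditions, $\frac1N\sum_i\mathbb E\|\theta_{i,t}-\theta^*\|^2$ is at most twice the right side of (6).

The inequality of [1, Th. 1] reads

$$\mathbb E\|\bar\theta_t-\theta^*\|^2\le\varrho_2\varrho_4^t\|\bar\theta_0-\theta^*\|^2+\mathcal E+\min\{\varrho_4^{t-t_\alpha},1\}(\varrho_3\alpha^2+\mathcal E),\tag{7}$$

where $\mathcal E:=2\varrho_2\varrho_5'G/(\widehat T(1-\beta_1)\nu)$. Its constants are built from unspecified positive numbers $\eta',\mu',\alpha_0$, through a window length $\widehat T$ and a learning rate

$$\widehat\alpha=\min\left\{\alpha_0,\ \frac{1+\eta'+\mu'}{2\widehat T(1-\beta_1)\nu}\right\}.$$

We read the symbol $\kappa^{\bar Q}_{\max}$ of [1] as $-\nu$. We have also corrected the sign in $\widehat\alpha$, which is negative as printed.

**Corollary 1 (Theorem 1 of [1]):** Under Assumptions 1–4, there are explicit $T_0,a_*>0$, independent of $\bar\theta_0$, with the following property. Choose $\eta',\mu'$ so that $\widehat T\ge T_0$, which holds whenever $\eta'+\mu'$ is large enough, and let $\alpha_0\le a_*/\widehat T$. Then $\varrho_4\in(0,1)$, and (7) holds for $\alpha=\widehat\alpha$ and all $t\ge1$. If $\alpha_0=a_*/\widehat T$ and $T_0$ may also depend on $\|\bar\theta_0-\theta^*\|$, then (7) holds for all $\alpha\in(0,\widehat\alpha]$.

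*Remark 1:* The residual in (6) vanishes as $\alpha\to0$. The residual in (7) does not when $\beta_1>0$, because $\varrho_5'$ contains the term $\beta_1^2\widehat T^2G^2/(\mu'\epsilon)$. The threshold $T_0$ is logarithmic in the problem constants, and Section VII shows that some such condition is necessary.

*Remark 2:* The value $\alpha_*$ is conservative. If one assumes $\|\theta_{i,t}\|\le D_\infty$, then (6) extends to every $\alpha\le G/\nu$ with $R+D_\infty$ in place of $R$. Indeed, for $\alpha>\alpha_*$ the residual alone then bounds the error.

## VI. Nonasymptotic Analysis

Throughout, let

$$x_t:=\bar\theta_t-\theta^*,\qquad B_t:=\|x_t\|+R,\qquad K:=\bar Q/L,\qquad\Lambda_t:=\operatorname{diag}\sqrt{\epsilon/\bar w_t}.$$

Then $\|K\|\le1$ and $(\sqrt\epsilon/G)I\preceq\Lambda_t\preceq I$. Put $h:=\alpha L/\sqrt\epsilon$ and $\omega:=\alpha\nu/G$, so that $\omega\le h$. The definition of $\alpha_*$ gives

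$$150\,\tau Y\chi h^2=\frac{\alpha}{\alpha_*}\,\omega,\qquad\text{and hence}\qquad h\le\frac{\alpha}{\alpha_*}\cdot\frac{(1-\beta_1)(1-\sigma)}{450}.\tag{8}$$

The first two lemmas hold on every sample path. We begin by bounding the momentum and the consensus error in terms of the current error.

**Lemma 1:** For all $t\ge0$,

$$|M_{t-1}|,\ |M_t|\le3LB_t,\qquad|\Theta_t^\perp|\le\frac{6hB_t}{1-\sigma},\qquad\|x_{t+1}-x_t\|\le3hB_t.$$

*Proof:* The bounds on $M_{t-1}$ and $\Theta_t^\perp$ hold at $t=0$, where both matrices vanish. Suppose they hold at $t$. Then $|\Theta_t^\perp|\le B_t$ by (8), so by (4) the matrix with rows $g_{i,t}(\theta_{i,t})^\top$ has $|\cdot|$-norm at most $2LB_t$. Therefore $|M_t|\le(2+\beta_1)LB_t$ and $|\Theta_{t+1}-A\Theta_t|\le3hB_t$. Taking the mean and the deviation from the mean gives

$$\|x_{t+1}-x_t\|\le3hB_t,\qquad|\Theta_{t+1}^\perp|\le\sigma|\Theta_t^\perp|+3hB_t\le\frac{1+\sigma}2\cdot\frac{6hB_t}{1-\sigma}.$$

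By (8), $B_{t+1}\ge(1-3h)B_t\ge\max\{\frac{2+\beta_1}3,\frac{1+\sigma}2\}B_t$. This closes the induction. ∎

Next, one decreasing potential controls both the motion of the learning rates and their disagreement.

**Lemma 2:** We have $\Lambda_{t+1}\preceq\Lambda_t$. Moreover, there is an adapted sequence $Y_t\in[0,Y]$ whose decrements $\delta_t:=Y_t-Y_{t+1}$ satisfy

$$\|\Lambda_{t+1}-\Lambda_t\|\le\delta_t,\qquad\|x_{t+1}-x_t-h\Lambda_t\bar m_t/L\|\le3h\delta_tB_t.$$

*Proof:* By (2), $W_{t+1}=A(W_t+\Delta_t)$ for a matrix $\Delta_t$ with nonnegative entries. Thus $\bar w_{t+1}\ge\bar w_t$, which is the first claim. Put $\ell_t:=\sqrt N\|\bar w_{t+1}-\bar w_t\|_1$. This is $N^{-1/2}$ times the sum of the entries of $\Delta_t$, so $|\Delta_t|\le\ell_t$ and $|W_{t+1}^\perp|\le\sigma(|W_t^\perp|+\ell_t)$. Consequently,

$$Y_t:=\frac{|W_t^\perp|+\sqrt N\,\|G^2\mathbb 1-\bar w_t\|_1}{\epsilon(1-\sigma)}\qquad\text{satisfies}\qquad\delta_t\ge\frac{|W_t^\perp|+\ell_t}{\epsilon}.$$

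In particular, $0\le Y_t\le Y_0\le Y$. The map $w\mapsto\sqrt{\epsilon/w}$ is $(1/\epsilon)$-Lipschitz on $[\epsilon,\infty)$. Hence $\|\Lambda_{t+1}-\Lambda_t\|\le\ell_t/\epsilon\le\delta_t$. Averaging the weight update and using Cauchy–Schwarz and Lemma 1, we also obtain

$$\|x_{t+1}-x_t-h\Lambda_t\bar m_t/L\|\le\frac h{LN\epsilon}\sum_i\|w_{i,t}-\bar w_t\|\,\|m_{i,t}\|\le\frac{h|W_t^\perp||M_t|}{L\epsilon}\le3h\delta_tB_t.\qquad∎$$

The momentum, the eligibility trace, and the Markovian bias are removed together by one telescoping term.

**Lemma 3:** There are adapted vectors $c_t$ such that

$$\|c_t\|\le\tau B_t,\qquad\left\|\mathbb E_t[\bar m_t/L+c_{t+1}-c_t]-Kx_t\right\|\le3\tau hB_t.$$

*Proof:* For fixed $\theta$, define

$$\xi_t(\theta):=(z_t-\phi(s_t))u_\theta(s_t)+\sum_{k\ge t}\left(\mathbb E_t[\phi(s_k)u_\theta(s_k)]-\bar g(\theta)\right).$$

This expression is linear in $u_\theta$. By (1) and (3), its norm is at most $(\frac1{1-\gamma\lambda}+\frac{2\varrho_0}{1-\varkappa})\|u_\theta\|_\infty$. In particular, $\xi_t$ is $\tau L$-Lipschitz by (4). Since $z_{t+1}-\phi(s_{t+1})=\gamma\lambda z_t$,

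$$\xi_t(\theta)-\mathbb E_t\xi_{t+1}(\theta)=z_t\,[(I-\gamma\lambda\mathbf P)u_\theta](s_t)-\bar g(\theta)=\mathbb E_tg_t(\theta)-\bar g(\theta).\tag{9}$$

The maps $g_{i,t}$ have a common linear part, so averaging the momentum update gives

$$\bar m_t+\frac{\beta_1}{1-\beta_1}(\bar m_t-\bar m_{t-1})=g_t(\bar\theta_t).\tag{10}$$

Define $c_t$ by $Lc_t:=\frac{\beta_1}{1-\beta_1}\bar m_{t-1}+\xi_t(\bar\theta_t)$. Lemma 1 and (4) give $\|c_t\|\le\tau B_t$. As $\bar\theta_t$ is adapted, we may substitute it in (9). Together with (10), this yields

$$\mathbb E_t[\bar m_t+Lc_{t+1}-Lc_t]=\bar Qx_t+\mathbb E_t\left[\xi_{t+1}(\bar\theta_{t+1})-\xi_{t+1}(\bar\theta_t)\right].$$

The last term has norm at most $\tau L\cdot3hB_t$. ∎

**Proof of Theorem 1:** Let $q_t:=\Lambda_tK^\top\Lambda_tKx_t$, so that $\|q_t\|\le B_t$. Define

$$U_t:=(Kx_t)^\top\Lambda_tKx_t,\qquad V_t:=U_t+2hq_t^\top c_t+7\tau hY_tB_t^2.$$

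By (5) and Lemmas 2 and 3,

$$\|x_t\|^2/\chi\le U_t\le\|x_t\|^2,\qquad|V_t-U_t|\le9\tau YhB_t^2.\tag{11}$$

*1) The one-step inequality.* Since $\Lambda_{t+1}\preceq\Lambda_t$, we have $U_{t+1}\le(Kx_{t+1})^\top\Lambda_tKx_{t+1}$. Expanding around $x_t$ and using Lemmas 1 and 2 gives

$$U_{t+1}-U_t\le2hq_t^\top\bar m_t/L+(6h\delta_t+9h^2)B_t^2.$$

The same lemmas give $\|q_{t+1}-q_t\|\le(3h+2\delta_t)B_t$ and $B_{t+1}\le(1+3h)B_t$. As $h\le1/9$, we have $\|c_{t+1}\|\le\frac43\tau B_t$ and $B_{t+1}^2\le(1+7h)B_t^2$. Hence

$$\begin{aligned}
q_{t+1}^\top c_{t+1}-q_t^\top c_t&\le q_t^\top(c_{t+1}-c_t)+\tfrac43\tau(3h+2\delta_t)B_t^2,\\
Y_{t+1}B_{t+1}^2-Y_tB_t^2&\le(7hY-\delta_t)B_t^2.
\end{aligned}$$

Add these three inequalities with weights $1$, $2h$, and $7\tau h$. The coefficient of $h\delta_tB_t^2$ is $6+\frac{16}3\tau-7\tau$, which is negative. Therefore

$$V_{t+1}-V_t\le2hq_t^\top(\bar m_t/L+c_{t+1}-c_t)+(9+8\tau+49\tau Y)h^2B_t^2.$$

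With $y:=\Lambda_tKx_t$, (5) gives

$$hq_t^\top Kx_t=hy^\top Ky\le-(h\nu/L)\|y\|^2\le-\omega U_t.$$

Now apply $\mathbb E_t$ and Lemma 3. Since $9+14\tau+49\tau Y\le66\tau Y$, we obtain

$$\mathbb E_tV_{t+1}\le V_t-2\omega U_t+66\,\tau Yh^2B_t^2.\tag{12}$$

*2) Iteration.* Put $F:=\alpha R^2/(\alpha_*\chi)$. From $B_t^2\le2\chi U_t+2R^2$, (8), (11), and $\omega\le h$,

$$75\,\tau Yh^2B_t^2\le\omega(U_t+F),\qquad|V_t-U_t|\le\tfrac18(U_t+F).\tag{13}$$

By (11), we also have $-\omega U_t\le-\omega V_t+9\tau Yh^2B_t^2$. Inserting this and the first part of (13) in (12) gives

$$\mathbb E_tV_{t+1}\le(1-\omega)V_t+\omega F.$$

Thus $\mathbb EV_t\le(1-\omega)^t\mathbb EV_0+F$. The second part of (13), at times $0$ and $t$, turns this into

$$\tfrac78\,\mathbb EU_t\le\tfrac98(1-\omega)^tU_0+\tfrac{10}8F.$$

Now (6) follows from (11). ∎

**Proof of Proposition 1:** We have $\frac1N\sum_i\|\theta_{i,t}-\theta^*\|^2=\|x_t\|^2+|\Theta_t^\perp|^2$. By Lemma 1 and (8), $|\Theta_t^\perp|^2\le\frac12\|x_t\|^2+\frac12R^2\alpha/\alpha_*$. Apply (6). ∎

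**Proof of Corollary 1:** It remains only to compare constants. Put $b:=(1-\beta_1)\nu/G$, and let

$$\Gamma:=\frac{8(1-\beta_1)\varrho_0L}{1-\varkappa}\max\{2\|\theta^*\|+r_{\max},1\},\qquad C:=L^2\left(32+\frac{60}\epsilon+\frac6{\epsilon^{3/2}}\right).$$

The following facts are read directly from the definitions in [1, Sec. V].

- $\widehat T$ is the least integer with $b\widehat T>\eta'+\mu'+\Gamma$.
- $\varrho_2\ge3^{\widehat T-1}\ge\widehat T$, $\varrho_3\ge0$, and $\varrho_4=1-\widehat\alpha b\widehat T/(2\varrho_2)$.
- $\varrho_5'=\Psi_2'+(\varrho_3\alpha^2/\varrho_2)(2b\widehat T-\eta'-\mu'-\Psi_1)$.
- $\Psi_2'$ is a sum of nonnegative terms, one of which is at least $16\widehat T^2\widehat\alpha(1-\beta_1)^2r_{\max}^2$.
- $\Psi_1\le\Gamma+C\widehat\alpha\widehat T^2$ if $\alpha\le\widehat\alpha\le\epsilon/(L\widehat T)$, because the factor $(1+\upsilon)^{\widehat T}$ of [1] is then at most $e$.

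Take $a_*:=\min\{\alpha_*,\epsilon/L,b/C,1/(2\nu)\}$. For $\alpha_0\le a_*/\widehat T$ and $\alpha\le\widehat\alpha$, these facts give $\widehat\alpha=\alpha_0$ and $\varrho_5'\ge\Psi_2'$. With $e_*:=32(1-\beta_1)^2r_{\max}^2/b$, it follows that

$$\mathcal E\ge e_*\varrho_2\widehat T\widehat\alpha,\qquad0<1-\widehat\alpha\nu/G\le\varrho_4<1.$$

Choose $T_0$ with $3^{T_0-1}\ge\max\{2\chi,\,2R^2/(e_*\alpha_*)\}$. For $\alpha=\widehat\alpha$, the first two terms of (7) dominate the two terms of (6), and the third is nonnegative.

For the last assertion, require also $3^{T_0-1}e_*a_*\ge2\chi\|x_0\|^2+2R^2$. Then $\mathcal E$ alone dominates the right side of (6) for every $\alpha\le\widehat\alpha$. ∎

*Remark 3:* It suffices that $A-\frac1N\mathbb 1\mathbb 1^\top$ have spectral radius below some $\tilde\sigma<1$. The seminorm $\langle X\rangle:=\sup_{k\ge0}\tilde\sigma^{-k}|A^kX^\perp|$ satisfies $\langle AX\rangle\le\tilde\sigma\langle X\rangle$ and $|X^\perp|\le\langle X\rangle\le C_A|X|$ for some $C_A\ge1$. Use it in place of $|X^\perp|$ in Lemmas 1 and 2, and replace $\sqrt N$ by $C_A\sqrt N$ in $\ell_t$ and $Y_t$. The results then hold with $C_A/(1-\tilde\sigma)$ in place of $1/(1-\sigma)$ in $Y$ and in Lemma 1.

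## VII. An Example

This section is not needed for the proofs above. It shows that, for any prescribed $\eta',\mu'>0$, there is an instance with bounded weights on which (7) fails for all sufficiently small $\alpha=\widehat\alpha$. These constants must therefore depend on the problem, as they do in Corollary 1.

### A. Setting

Take two identical agents with $A=\frac12\mathbb 1\mathbb 1^\top$ and zero rewards, so that $\sigma=0$ and $\theta^*=0$. Let $\beta_1=\beta_2=\lambda=0$ and $\gamma=\frac12$. Let $s_0=1$, and let the later states be independent and uniform on $\{1,2\}$. Dropping the agent index, set

$$\phi(1)=\tfrac13(2,1)^\top,\qquad\phi(2)=\tfrac1{100}(1,-1)^\top,\qquad\theta_0=(2,-3)^\top,\qquad\sqrt\epsilon=\tfrac1{18}.$$

Take $r_{\max}=1$ and $D_\infty=100$, for which [1] prescribes $G=151$. Put $Z:=\operatorname{diag}(\frac12,1)$.

### B. Growth of the Euclidean Error

For small $\alpha$ and all $t\ge1$, we claim that $\|\Phi\theta_t\|_\infty\le\frac13$ and $w_t=k_t^2(4,1)^\top$ with $\frac1{18}\le k_t\le\frac16$. This holds at $t=1$, because $\Phi\theta_0=(\frac13,\frac1{20})^\top$ and the first TD error lies in $[-\frac13,-\frac16]$.

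Suppose it holds at $t$. The update is parallel to $Z\phi(s_t)$, and $\phi(1)^\top Z\phi(2)=0$. Hence only the value at $s_t$ changes, and it moves part of the way toward half the value at $s_{t+1}$. The TD error is at most $\frac12$ in magnitude. A visit to state 1 thus preserves the form of $w_t$, and a visit to state 2 leaves $w_t$ unchanged. This proves the claim, which also gives $\|\theta_t\|\le D_\infty$.

For $t\ge1$, expanding the square gives

$$\mathbb E_t\|\theta_{t+1}\|^2\ge\|\theta_t\|^2+\frac{2\alpha}{k_t}\theta_t^\top Z\bar Q\theta_t,\qquad\text{while}\qquad\theta_0^\top Z\bar Q\theta_0=\frac12\left(\frac{19}{240}+\frac{11}{6000}\right)>0.$$

Each step has length at most $9\alpha$. So there is $c>0$, independent of $\alpha$, with $\theta_t^\top Z\bar Q\theta_t\ge c$ for all $t\le c/\alpha$. Therefore

$$\liminf_{\alpha\to0}\mathbb E\|\theta_{\lfloor c/\alpha\rfloor}\|^2>\|\theta_0\|^2.\tag{14}$$

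Now multiply $\theta_0$, $\sqrt\epsilon$, $r_{\max}$, $D_\infty$, $G$, and $\alpha$ by a common small factor. The trajectories are only rescaled, so (14) persists. Meanwhile $b$ becomes arbitrarily large and $\Gamma$ is unchanged, so we may arrange that $\widehat T=1$. The definitions in [1] then give $\varrho_2=1$ and $\varrho_3=0$. Since $\beta_1=\sigma=0$, they also give $\mathcal E=O(\widehat\alpha)$. Thus (7) would imply $\mathbb E\|\theta_t\|^2\le\|\theta_0\|^2+O(\alpha)$ uniformly in $t$, contrary to (14).

## VIII. Conclusion

The convergence theorem for D-AMSTD(λ) follows from the one-step inequality (12). Measuring the mean TD direction in the metric of the learning rates gives adaptation a favorable sign. Two corrections of order $\alpha$ account for the momentum, the trace, the Markovian bias, and the disagreement among agents. The argument yields a residual of order $\alpha$ without assuming bounded weights.
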